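\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\uc}{\underline{c}}
\newcommand{\vv}[1]{\boldsymbol{#1}}

\begin{document}

\title{A Short Achievability Proof for Joint State Sensing and
Communication over Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate-distortion region achieved by Kobayashi, Hamad, Kramer, and Caire is
rederived without rate splitting, backward decoding, or Fourier-Motzkin
elimination. The setting is theirs: a two-user, finite-alphabet, memoryless
multiple access channel with generalized feedback and i.i.d.\ states known to
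the receiver. Each transmitter repeats one message while gradually disclosing
its bits to the other. The receiver decodes once, and a single union bound gives
all the rate constraints. An example also shows that the cardinality bound of
seven stated with their outer bound is incorrect.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose two transmitters share a state-dependent multiple access channel (MAC),
and each observes an echo of the transmission. The echo serves two purposes. It
lets a transmitter estimate the channel state, as a radar would, and it carries
information about the other transmitter's message, which permits cooperation.

Kobayashi, Hamad, Kramer, and Caire \cite{KHKC} studied this problem as an
extension of the single-user case \cite{KCK}. Their main result is an achievable
rate-distortion region, proved with Willems' scheme for generalized feedback
\cite{Willems}. That proof splits each message into two streams and decodes
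backward, treating the first and last blocks separately. It arrives at six
constraints on four rates and then applies Fourier-Motzkin elimination. The
larger regions in \cite{AWK,Liu} also rely on rate splitting and backward
decoding. Replacing backward decoding by window decoding can lose rate \cite{LK}.

We keep Willems' three superposition layers but index them differently. The
input codeword in every block depends on the \emph{whole} message, and the
cooperative codeword depends on \emph{all} bits that the transmitters have
exchanged so far. The code is then a tree. A false message pair that follows the
true path for many blocks must share many bits with the true pair, so there are
few such pairs. A false pair that leaves early has independent codewords from
then on, so it is easy to reject. The resulting error exponent is linear in the
departure time, and its two endpoints give the two kinds of rate bound in
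\cite{KHKC}.

Repeating one long message and decoding all blocks together is an idea from noisy
network coding \cite{NNC}. It was combined with partial decode-forward for relay
networks in \cite{LC}, by means of a general coding theorem. Sorting competitors
by their departure time is classical for tree codes \cite{Gallager}. We are not
aware of an earlier derivation of Willems' region along these lines. This paper
provides:
\begin{itemize}
\item a self-contained proof of the full achievable region
\cite[Theorem 2]{KHKC}, which is our main contribution;
\item a counterexample to the cardinality bound in \cite[Theorem 1]{KHKC}, and a
brief proof of that theorem with a valid cardinality bound, following
\cite{HW,TU}.
\end{itemize}

Section \ref{sec:model} states the model and both theorems, numbered as in
\cite{KHKC}. Section \ref{sec:converse} treats the outer bound. Section
\ref{sec:ach} contains the entire achievability proof and can be read directly
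after Section \ref{sec:model}. Section \ref{sec:example} gives the
counterexample.

\section{System Model and Main Results}\label{sec:model}

All alphabets, including auxiliary ones, are finite, and logarithms are to base
2. The states $S_i=(S_{1i},S_{2i})$ are i.i.d.\ with pmf $P_S$. The memoryless
channel $P_{YZ|X_1X_2S}$ delivers $Y$ to the receiver and the component $Z_k$ of
$Z=(Z_1,Z_2)$ to transmitter $k$. A code of length $n$ and rates $(R_1,R_2)$ has
\begin{itemize}
\item independent messages $W_k$, $k=1,2$, each uniform over the strings of
$\lceil nR_k\rceil$ bits;
\item encoders $x_{ki}=\phi_{ki}(w_k,z_k^{i-1})$;
\item a decoder that guesses $(w_1,w_2)$ from $(y^n,s^n)$;
\item estimators that compute $\hat s_k^n$ from $(x_k^n,z_k^n)$.
\end{itemize}
The messages and channel variables therefore have the pmf
\begin{align}\label{eq:law}
&\prod_{k=1}^2\Big[P(w_k)\prod_{i=1}^n
 \mathbf 1\{x_{ki}=\phi_{ki}(w_k,z_k^{i-1})\}\Big]\nonumber\\
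&\qquad\times\prod_{i=1}^n P_S(s_i)\,P(y_i,z_i|x_{1i},x_{2i},s_i).
\end{align}
Distortion is measured by functions $d_k$ with values in $[0,d_{\max}]$. A rate
pair is achievable at distortions $(D_1,D_2)$ if, for every $\epsilon>0$, some
code with these rates has error probability at most $\epsilon$ and
\[
\frac1n\sum_{i=1}^n\E[d_k(S_{ki},\hat S_{ki})]\le D_k+\epsilon,\qquad k=1,2.
\]
The closure of the set of such pairs is denoted by $\Cc(D_1,D_2)$.

The outer bound involves the cost of an estimator that sees both inputs and both
feedback symbols:
\[
c_k(x_1,x_2)=\min_{\psi}\E[d_k(S_k,\psi(Z))\,|\,X_1=x_1,X_2=x_2].
\]

\begin{theorem}[{\cite[Theorem 1]{KHKC}, cardinality corrected}]\label{thm:outer}
For every $(R_1,R_2)\in\Cc(D_1,D_2)$ there is a pmf
$P_{TX_1X_2}P_SP_{YZ|X_1X_2S}$ with $|\Tc|\le|\Xc_1||\Xc_2|+3$ such that
\begin{subequations}\label{eq:outer}
\begin{align}
R_1&\le I(X_1;YZ|SX_2T)\label{eq:o1}\\
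R_2&\le I(X_2;YZ|SX_1T)\label{eq:o2}\\
R_1+R_2&\le I(X_1X_2;YZ|ST)\label{eq:o3}\\
R_1+R_2&\le I(X_1X_2;Y|S)\label{eq:o4}\\
I(X_1;X_2|T)&\le I(X_1;X_2|ZT)\label{eq:db}\\
\E[c_k(X_1,X_2)]&\le D_k,\qquad k=1,2.\label{eq:od}
\end{align}
\end{subequations}
\end{theorem}

\begin{remark}
The statement in \cite{KHKC} has $|\Tc|\le7$, which is false in general (Section
\ref{sec:example}). The value $|\Xc_1||\Xc_2|+3$ already appears in the
restatement \cite[Theorem 2]{Liu}.
\end{remark}

The achievable region involves auxiliary variables $U,V_1,V_2$ and a joint pmf of
the form
\begin{equation}\label{eq:pmf}
P_U\,P_{V_1X_1|U}\,P_{V_2X_2|U}\,P_S\,P_{YZ|X_1X_2S}.
\end{equation}
Under this pmf, let $\psi_1(X_1,V_2,Z_1)$ be an estimate of $S_1$ with least
expected distortion, and put
\[
\uc_1(x_1,v_2)=\E[d_1(S_1,\psi_1(x_1,v_2,Z_1))|X_1=x_1,V_2=v_2].
\]
Exchanging the users gives $\psi_2$ and $\uc_2(v_1,x_2)$.

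\begin{theorem}[{\cite[Theorem 2]{KHKC}}]\label{thm:inner}
Suppose a pmf \eqref{eq:pmf} satisfies $\E[\uc_1(X_1,V_2)]\le D_1$ and
$\E[\uc_2(V_1,X_2)]\le D_2$. Then $\Cc(D_1,D_2)$ contains every nonnegative pair
$(R_1,R_2)$ with
\begin{subequations}\label{eq:inner}
\begin{align}
R_1&\le I(X_1;Y|X_2V_1US)+I(V_1;Z_2|X_2U)\\
R_2&\le I(X_2;Y|X_1V_2US)+I(V_2;Z_1|X_1U)\\
R_1+R_2&\le I(X_1X_2;Y|V_1V_2US)\nonumber\\
&\qquad+I(V_1;Z_2|X_2U)+I(V_2;Z_1|X_1U)\\
R_1+R_2&\le I(X_1X_2;Y|S).
\end{align}
\end{subequations}
\end{theorem}

Throughout, $A$ is a nonempty subset of $\{1,2\}$ with complement $A^c$. We write
$X_A=(X_k)_{k\in A}$, $W_A=(W_k)_{k\in A}$, and $R_A=\sum_{k\in A}R_k$.

\section{Converse}\label{sec:converse}

Theorem \ref{thm:outer} follows from the dependence balance argument of
\cite{HW,TU}, which we give in condensed form. Take a code that meets the
requirements with $\epsilon\le1/2$. Let $Q$ be an independent uniform time index,
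set $T=(Q,Z^{Q-1})$, and let $X_1,X_2,S,Y,Z$ be the variables at time $Q$. Their
pmf factors as required.

Let $O_i$ stand for either $Z_i$ or $(S_i,Y_i,Z_i)$. The pair
$(W_{A^c},O^{i-1})$ determines $(X_{A^c,i},Z^{i-1})$. Also, $O_i$ depends on the
messages and the past only through $(X_{1i},X_{2i})$. Hence
\begin{align}\label{eq:chain}
I(W_A;O^n|W_{A^c})&=\sum_{i}I(W_A;O_i|W_{A^c}O^{i-1})\nonumber\\
&\le nI(X_A;O|X_{A^c}T),
\end{align}
with equality when $A=\{1,2\}$ and $O=Z$.

For $O=(S,Y,Z)$, Fano's inequality and \eqref{eq:chain} give
\[
(1-\epsilon)R_A\le I(X_A;YZ|SX_{A^c}T)+H_2(\epsilon),
\]
where $H_2$ is the binary entropy function. This is \eqref{eq:o1}--\eqref{eq:o3}
up to terms that vanish with $\epsilon$. In the same way, \eqref{eq:o4} comes
from
\begin{align*}
I(W_1W_2;S^nY^n)&\le\sum_iI(X_{1i}X_{2i};S_iY_i)\\
&\le nI(X_1X_2;Y|S).
\end{align*}
Since the messages are independent,
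\[
I(W_1W_2;Z^n)\le I(W_1;Z^n|W_2)+I(W_2;Z^n|W_1).
\]
Apply \eqref{eq:chain} with $O=Z$ to all three terms and cancel $I(X_1;Z|X_2T)$
to get $I(X_2;Z|T)\le I(X_2;Z|X_1T)$. Expanding $I(X_2;X_1Z|T)$ in two ways turns
this into \eqref{eq:db}. Next, by \eqref{eq:law}, the law of $S_i$ given
$(X_1^n,X_2^n,Z^n)$ depends only on $(X_{1i},X_{2i},Z_i)$. Thus
$\E[d_k(S_{ki},\hat S_{ki})]\ge\E[c_k(X_{1i},X_{2i})]$, which gives \eqref{eq:od}
up to $\epsilon$.

The support lemma \cite[Appendix C]{EGK} states that the averages of $d$
continuous functions on a connected compact set of pmfs can be preserved by a
mixture of at most $d$ pmfs. Apply it to $P_{X_1X_2|T=t}$. We preserve
$|\Xc_1||\Xc_2|-1$ entries of $P_{X_1X_2}$, which fixes \eqref{eq:o4} and
\eqref{eq:od}. We also preserve the right sides of \eqref{eq:o1}--\eqref{eq:o3}
and the difference of the two sides of \eqref{eq:db}. This leaves
$|\Tc|\le|\Xc_1||\Xc_2|+3$. The set of such pmfs is compact, so we may let
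$\epsilon\to0$ and pass to the closure.\hfill$\square$

\section{Achievability}\label{sec:ach}

Fix a pmf and a rate pair as in Theorem \ref{thm:inner}. Write
$\Theta=(U,V_1,V_2,X_1,X_2)$ and
\begin{align*}
\alpha_1&=I(V_1;Z_2|X_2U), & \beta_A&=I(X_A;Y|X_{A^c}V_1V_2US),\\
\alpha_2&=I(V_2;Z_1|X_1U), & \gamma&=I(X_1X_2;Y|S).
\end{align*}
Given $(U,X_2)$, the variable $V_2$ is independent of $(V_1,X_1,S,Y)$, so it may
be dropped from $\beta_{\{1\}}$. Likewise, $V_1$ may be dropped from
$\beta_{\{2\}}$. With $\alpha_A=\sum_{k\in A}\alpha_k$, the constraints
\eqref{eq:inner} thus read
\begin{equation}\label{eq:region}
R_A\le\min\{\alpha_A+\beta_A,\ \gamma\}\qquad\text{for all }A.
\end{equation}

Fix $\delta>0$ and an integer $B\ge1$. We use $B+1$ blocks of length $N$, so
$n=(B+1)N$, and boldface denotes words of length $N$. Message $w_k$ has $m_k$
bits, of which $\ell_k$ are disclosed to the other encoder in each block, where
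\[
m_k=\lceil BN(R_k-6\delta)^+\rceil,\qquad
\ell_k=\lceil N(\alpha_k-2\delta)^+\rceil
\]
and $x^+=\max\{x,0\}$. Let $w_k[b]$ be the first $b\ell_k$ bits of $w_k$, or all
of $w_k$ if it is shorter. For $w=(w_1,w_2)$, put $w[b]=(w_1[b],w_2[b])$.

Call a tuple of words \emph{typical} if each of its subtuples $\vv e$,
corresponding to a group $E$ of variables in \eqref{eq:pmf}, satisfies
$|\frac1N\log P_E^N(\vv e)+H(E)|\le\delta/4$. We need only the law of large
numbers and the usual joint typicality bound.

\begin{lemma}\label{lem:typ}
Let $F,G,O$ be disjoint groups of variables, with $G$ possibly empty. Words drawn
from $P^N_{GO}(\vv g,\vv o)P^N_{F|G}(\vv f|\vv g)$ form a typical tuple with
probability at most $2^{-N(I(F;O|G)-\delta)}$.
\end{lemma}
\begin{proof}
For a typical tuple, the four entropy estimates give
\[
\frac{P^N(\vv g,\vv o)P^N(\vv g,\vv f)}{P^N(\vv g)}
\le 2^{-N(I(F;O|G)-\delta)}P^N(\vv g,\vv f,\vv o).
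\]
Sum over all typical tuples.
\end{proof}

\paragraph{Codebook Generation}
Independently for each block $b$ and each possible value $p=(p_1,p_2)$ of
$w[b-1]$, draw the following words letter by letter, for $k=1,2$:
\begin{itemize}
\item one word $\vv u_b(p)$ from $P_U$;
\item for each value $q$ of $w_k[b]$ that extends $p_k$, a word $\vv v_{kb}(p,q)$
from $P_{V_k|U}$, given $\vv u_b(p)$;
\item for each message $w_k$ that extends $p_k$, a word $\vv x_{kb}(p,w_k)$ from
$P_{X_k|UV_k}$, given $\vv u_b(p)$ and $\vv v_{kb}(p,w_k[b])$.
\end{itemize}
Every draw uses fresh randomness. Through $p=w[b-1]$, a message pair $w$ selects
five words in block $b$, one for each component of $\Theta$. Denote this tuple by
$\vv\theta_b(w)$.

\paragraph{Encoding}
Encoder 1 enters block $b$ with an estimate $\hat w_2[b-1]$, which is empty for
$b=1$. It sets $p=(w_1[b-1],\hat w_2[b-1])$ and sends $\vv x_{1b}(p,w_1)$. After
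the block, it takes as $\hat w_2[b]$ an extension $q$ of $\hat w_2[b-1]$ for
which
\begin{equation}\label{eq:enc}
\big(\vv u_b(p),\vv x_{1b}(p,w_1),\vv v_{2b}(p,q),\vv z_{1b}\big)
\ \text{ is typical.}
\end{equation}
Encoder 2 acts symmetrically. Here and at the decoder, fixed rules break ties and
supply a default if no candidate passes.

\paragraph{Decoding}
After the last block, the receiver outputs a message pair $w'$ for which
\begin{equation}\label{eq:dec}
\big(\vv\theta_b(w'),\vv s_b,\vv y_b\big)\ \text{ is typical for every }b.
\end{equation}

\paragraph{State Estimation}
In each block, encoder 1 applies $\psi_1$ letter by letter to its input, the word
$\vv v_{2b}(p,\hat w_2[b])$, and $\vv z_{1b}$. Encoder 2 does the same with
$\psi_2$.

\paragraph{Error Probability}
Condition on the transmitted pair $w$. We analyze a \emph{reference system} in
which both encoders are handed $p=w[b-1]$ before block $b$. Its blocks are
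independent, and in each block
$(\vv\theta_b(w),\vv s_b,\vv y_b,\vv z_{1b},\vv z_{2b})$ is i.i.d.\ with pmf
\eqref{eq:pmf}. Define three events in this system:
\begin{itemize}
\item $\Ec_1$: the tuple just displayed is atypical in some block;
\item $\Ec_2$: a false extension passes some encoder's test;
\item $\Ec_3$: some $w'\ne w$ satisfies \eqref{eq:dec}.
\end{itemize}
Run the actual system with the same codebook, states, and channel noise. If none
of these events occurs, induction on $b$ shows that every prefix is decoded
correctly and the two systems coincide. The receiver then outputs $w$.

The law of large numbers gives $\Pr(\Ec_1)\to0$ as $N\to\infty$.

In \eqref{eq:enc}, there are at most $2^{\ell_2}-1\le2\cdot2^{N(\alpha_2-2\delta)}$
false extensions. The word of each is drawn from $P_{V_2|U}=P_{V_2|UX_1}$,
independently of the transmission given $\vv u_b(p)$. By Lemma \ref{lem:typ} with
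$(F,G,O)=(V_2,UX_1,Z_1)$, it passes with probability at most
$2^{-N(\alpha_2-\delta)}$. Summing over both encoders and all blocks gives
$\Pr(\Ec_2)\le4(B+1)2^{-N\delta}$.

For $\Ec_3$, assign to each $w'\ne w$ the class $(A,t)$, where
\[
A=\{k:w_k'\ne w_k\},\quad t=\max\{b\le B:w'[b]=w[b]\}.
\]
At most $2^{m_k-t\ell_k}$ messages $w_k'\ne w_k$ satisfy $w_k'[t]=w_k[t]$; there
are none if $m_k\le t\ell_k$. If the class is nonempty, then each $k\in A$ has
$m_k>0$, and so $m_k\le BN(R_k-6\delta)+1$. The size of the class is therefore at
most
\begin{equation}\label{eq:count}
\prod_{k\in A}2^{m_k-t\ell_k}\le4\cdot2^{N[B(R_A-6\delta)-t(\alpha_A-4\delta)]}.
\end{equation}
Fix $w'$ in this class. We ignore block $t+1$ and apply Lemma \ref{lem:typ} to
the others with $O=(S,Y)$, recalling that $S$ is independent of $\Theta$.
\begin{itemize}
\item In the $t$ blocks $b\le t$, the tuple $\vv\theta_b(w')$ is $\vv\theta_b(w)$
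with the words $\vv x_{kb}$, $k\in A$, drawn afresh. Take $F=X_A$ and let $G$ be
the rest of $\Theta$. Then $P_{F|G}=\prod_{k\in A}P_{X_k|UV_k}$ and
$I(F;O|G)=\beta_A$.
\item In the $B-t$ blocks $b\ge t+2$, we have $w'[b-1]\ne w[b-1]$, so
$\vv\theta_b(w')$ is independent of the transmission. Take $F=\Theta$ and $G$
empty. Then $I(F;O)=\gamma$.
\end{itemize}
As the blocks are independent, $w'$ satisfies \eqref{eq:dec} with probability at
most
\begin{equation}\label{eq:pass}
2^{-N[t(\beta_A-\delta)+(B-t)(\gamma-\delta)]}.
\end{equation}
The product of the bounds \eqref{eq:count} and \eqref{eq:pass} is at most
$4\cdot2^{-NB\delta}$, because $t\le B$ and, by \eqref{eq:region},
\begin{equation}\label{eq:key}
BR_A\le t(\alpha_A+\beta_A)+(B-t)\gamma .
\end{equation}
There are $3(B+1)$ classes, so $\Pr(\Ec_3)\le12(B+1)2^{-NB\delta}$.

\paragraph{Distortion}
Fix $\epsilon>0$. In the reference system, the $n$ terms
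$d_1(S_{1i},\psi_1(X_{1i},V_{2i},Z_{1i}))$ are i.i.d.\ with mean
$\E[\uc_1(X_1,V_2)]\le D_1$, and similarly for user 2. Let $\Ec_4$ be the event
that the average of these terms exceeds $D_k+\epsilon/2$ for some $k$. Then
$\pi_N=\Pr(\Ec_1\cup\dots\cup\Ec_4)\to0$, where the probability is averaged over
messages and codebooks. Choose a codebook for which this union has probability at
most $\pi_N$. In the actual system, it has error probability at most $\pi_N$ and
distortions at most $D_k+\epsilon/2+\pi_Nd_{\max}$.

Our estimator $k$ uses $w_k$ in addition to $(x_k^n,z_k^n)$, but this can be
undone, as in \cite{KCK}. The factors of \eqref{eq:law} that contain $w_k$ involve
no other variables than $(x_k^n,z_k^n)$. Hence $W_k-(X_k^n,Z_k^n)-S^n$ is a Markov
chain, and the best estimator based on $(X_k^n,Z_k^n)$ alone does at least as
well.

The rates $\frac{B}{B+1}(R_k-6\delta)^+$ are thus achievable at $(D_1,D_2)$.
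Letting $B\to\infty$ and $\delta\to0$ proves Theorem
\ref{thm:inner}.\hfill$\square$

\section{Example}\label{sec:example}

We show that no constant can replace $|\Xc_1||\Xc_2|+3$ in Theorem
\ref{thm:outer}. Let the state be constant and the distortion functions zero. Let
$X_k=(J_k,L_k)\in\{1,\dots,M\}^2$, $Z_1=Z_2=(X_1,X_2)$, and
\[
Y=\begin{cases}J_1,&J_1=J_2\\0,&\text{otherwise.}\end{cases}
\]

\subsection{Achievable Rate}
Encoder 1 places a fresh message symbol in $L_1$, and one step later both encoders
repeat it as $J_1=J_2$. This delivers $n-1$ symbols in $n$ channel uses, so
$(\log M,0)\in\Cc(0,0)$.

\subsection{Outer Bound}
Since $Z$ determines both inputs, \eqref{eq:db} forces $X_1$ and $X_2$ to be
independent given $T$. Let $a_j$ and $b_j$ be the probabilities of $J_1=j$ and
$J_2=j$ given $T=t$. The inequalities of Jensen and Cauchy-Schwarz give
\begin{align*}
H(Y|T=t)&\le2\log\sum_y\sqrt{P(y|t)}\\
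&\le2\log\Big(1+\sum_j\sqrt{a_jb_j}\Big)\le2.
\end{align*}
Hence \eqref{eq:o4} implies $R_1+R_2\le H(Y)\le\log|\Tc|+2$, and the pair
$(\log M,0)$ requires $|\Tc|\ge M/4$. For $M=32$, the region with $|\Tc|\le7$
therefore omits an achievable pair. The cardinality argument in \cite{KHKC}
preserves quantities conditioned on $T$, whereas \eqref{eq:o4} depends on the
marginal $P_{X_1X_2}$. Theorem \ref{thm:inner} is not affected.

\end{document}
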